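# The price of a split in identifying deterministic real-time automata from labeled data

Claude

*Autonomous unpublished manuscript*

**Abstract** A *deterministic real-time automaton* (DRTA) is a deterministic finite automaton (DFA) in which some transitions have been *split* at a deadline. Finding the deadlines of a given structure is known to be NP-complete. We ask what a single split costs, and whether a learner can avoid this cost by returning a larger automaton, as state-merging algorithms do. On timed strings of length $L$, a fixed structure with $k$ splits can be learned in time $L^{k+o(1)}$. We show that under the strong exponential time hypothesis the exponent $k$ is optimal. This holds for a known structure with six states, even if the learner may return a DRTA of any size and only has to be right on 51% of the strings.

We also show that it is W[SAT]-hard, under randomized reductions, to tell samples of size $N$ that fit this six-state structure from samples that require more than $N^{1-\gamma}$ states, for every $\gamma>0$. The assumption cannot be weakened: six-state DRTAs are fixed-parameter learnable by DRTAs if and only if W[SAT] has randomized fixed-parameter algorithms. DFAs of bounded size can be identified in linear time, so these results separate timed from untimed identification.

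**Keywords** Real-time automata · PAC learning · Fine-grained complexity · Parameterized complexity

## 1 Introduction

We determine how much computation it takes to identify the time constraints of a small automaton from positive and negative data. The data are sequences of events, each annotated with the delay since the previous event. The model is the *deterministic real-time automaton* (DRTA), whose next state depends on the current event and on the interval in which its delay lies. A DRTA arises from a DFA by repeatedly *splitting* a transition into an early and a late part. We call the boundary between these parts a *deadline*.

Verwer et al. (2012) introduced the RTI algorithm, which identifies DRTAs in the limit by merging states and splitting transitions. They argue that this task is much harder than DFA identification, because finding the deadlines of a known structure is already NP-complete. In their experiments, targets with many splits defeat every method they try.

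NP-completeness does not fully capture this difference, for two reasons. First, DFA identification is NP-complete as well (Gold 1978). Second, RTI is not tied to any given structure. When it misplaces a deadline, it adds states and transitions until the data fit again. A larger automaton is perfectly useful if it classifies new strings well, and it might be much easier to find than the true deadlines. This leads to our question:

> *What does one split cost, and can a learner pay for it with extra states instead of time?*

Suppose the target has $k$ splits and the strings have length $L$. Trying all combinations of observed delays takes about $L^k$ steps. We show that under the strong exponential time hypothesis (SETH) this exponent cannot be improved, already for a structure with six states (Sect. 3).

The main work lies in extending this bound to learners that may return any DRTA. We turn a formula into a random source of labeled timed strings (Sect. 4). If the formula is satisfiable, the six-state structure with the right deadlines labels every string correctly. If it is not, no automaton of polynomial size does noticeably better than guessing. Any learner therefore decides satisfiability (Sect. 5).

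Our results are as follows:

- Each split costs a *factor* $L$. Time $L^{k+o(1)}$ suffices to learn a fixed structure with $k$ splits. Under SETH, time $O(L^{k-\gamma})$ does not, whatever DRTA the learner returns (Proposition 1 and Theorem 2).
- Finding the deadlines of a six-state structure is *W[SAT]-complete* when parameterized by $k$, even for a sample of one string (Theorem 1).
- Approximation is *no easier*. Telling six states from $N^{1-\gamma}$ states, on samples of size $N$, has a randomized fixed-parameter algorithm if and only if W[SAT] does. The same holds for learning by arbitrary DRTAs (Theorem 3).
- Under SETH, every polynomial-time algorithm, including RTI, sometimes returns almost as many states as the prefix tree on data from a target of *constant* size (Corollary 1).

The strongest earlier gap we know of is $N^{\gamma}$ versus $N^{1-\gamma}$ states, inherited from DFAs (Chalermsook et al. 2014). We compare with this and other work in Sect. 6, and discuss the limits of our results in Sect. 7.

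## 2 Deterministic real-time automata and their structures

A *timed string* is a sequence $(a_1,t_1)\cdots(a_\ell,t_\ell)$ of symbols $a_i\in\Sigma$ with delays $t_i\in\mathbb N$. Its length is $\ell$. A transition of a DRTA carries a symbol and an interval of delays, its *guard*. Our DRTAs are complete: for every state and symbol, the guards partition $\mathbb N$. We separate the untimed part of a DRTA from its numbers.

**Definition 1** (Structure) A *structure* $B$ consists of a finite set of states $Q$, a finite alphabet $\Sigma$, a start state, a set of accepting states, and, for every $(q,a)\in Q\times\Sigma$, a list $p_0,\dots,p_r$ of target states. This list has $r\ge0$ *splits*.

If $B$ has $k$ splits in total, a vector $\theta\in\mathbb N^k$ assigns a *deadline* to each of them. On reading $(a,t)$ in state $q$, the DRTA $B(\theta)$ moves to $p_i$, where $i$ is the number of deadlines at $(q,a)$ that are smaller than $t$.

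*Example 1* The list $p_0,p_1$ with deadline 4 gives a transition to $p_0$ with guard $[0,4]$ and a transition to $p_1$ with guard $[5,\infty)$. A structure without splits is a DFA.

Every DRTA has the form $B(\theta)$. A *sample* is a finite set of timed strings labeled positive or negative. Its size $N$ is the total length of these strings. A DRTA is *consistent* with a sample if it accepts the positive strings and rejects the negative ones.

**Definition 2** (Learner) A *learner* is given a bound $L$. It may draw independent examples from an unknown distribution on timed strings of length at most $L$, labeled by an unknown target DRTA. Drawing a string costs time equal to its length. The *error* of a hypothesis is the probability that it mislabels an example. A *PAC learner* is also given $\varepsilon$ and $\delta$, and achieves error at most $\varepsilon$ with probability at least $1-\delta$. A *weak learner* achieves error at most $0.49$ with probability at least $3/4$.

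A learner *for* $B$ knows that the target is some $B(\theta)$. Unless stated otherwise, its hypothesis is an explicitly listed DRTA, which need not resemble $B$.

We also consider *streaming hypotheses with $\mu$ bits*. These are deterministic programs that read a timed string from left to right and carry only $\mu$ bits from one timed symbol to the next. They include DFAs that read sampled strings and deterministic timed automata with few clocks. For such a hypothesis, the time bound of the learner must also cover one evaluation on a string of length at most $L$.

We measure time on a word RAM, and logarithms are to base 2. Our lower bounds rest on two standard assumptions, both taken for bounded-error randomized algorithms.

- *SETH* states that there is no $\gamma>0$ such that, for every fixed clause width, satisfiability of CNF formulas with $n$ variables can be decided in time $O(2^{(1-\gamma)n})$ (Impagliazzo and Paturi 2001).
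- *Weighted formula satisfiability* asks whether a Boolean formula of size $n$ has a satisfying assignment with exactly $k$ true variables. It is complete for the class W[SAT], which contains $k$-Clique and $k$-Dominating Set (Downey and Fellows 2013). We call W[SAT] *tractable* if this problem can be solved in time $f(k)n^{O(1)}$. The assumption is that it is not.

Throughout, $f$ denotes a computable function that may change between occurrences.

## 3 Identifying $k$ deadlines takes time $N^k$

The upper bound is exhaustive search, with a standard data structure to save one factor $N$.

**Proposition 1** *Fix a structure with $k\ge1$ splits. Deadlines consistent with a sample can be found, if they exist, in time $O(N^k\log N)$. For fixed $\varepsilon$ and $\delta$, the structure has a PAC learner that runs in time $O(L^k\log^{k+1}L)$.*

*Proof* Call 0 and the delays in the sample *candidates*. Rounding a deadline down to the nearest candidate changes no computation on the sample. We try all of the at most $(N+1)^{k-1}$ choices of candidates for the first $k-1$ deadlines.

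For each choice, we move the last deadline through the candidates in increasing order. Every position of a string induces a map $Q\to Q$. We store these maps in the leaves of a balanced binary tree, one tree per string, and store their compositions in the inner nodes. We also maintain the number of mislabeled strings. The map of a position changes only when the last deadline reaches the delay at that position. Hence the sweep makes at most $N$ updates, each in time $O(\log N)$.

The same rounding shows that $m$ strings of length at most $L$ admit at most $(mL+1)^k$ labelings. The VC dimension is therefore $v=O(k\log(2kL))$. By Blumer et al. (1989), it suffices for PAC learning to return any member of the class that is consistent with $O((v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ examples. This gives $N=O(L\log L)$. □

If only the numbers of states, symbols and splits are known, trying all structures costs a further constant factor. All our lower bounds use the following structure.

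**Definition 3** (The structure $B_k$) The states of $B_k$ are $0,1,\dots,5$. The start state is 1 and the only accepting state is 2. There are $k+3$ symbols:

- The symbols $e_0,e_1,e_2$ have no splits. They permute the states by the identity, by $(0\;1)$, and by $(0\;1\;2\;3\;4\;5)$, respectively.
- For $1\le j\le k$, the symbol $a_j$ has one split, at state 1. There, $(a_j,t)$ leads to state 0 if $t\le\theta_j$, and to state 1 otherwise. In every other state, $a_j$ is a loop.

Thus $B_k(\theta)$ has $k$ splits and $7k+18$ transitions. The idea is to use a timed string as a program that this automaton runs on its own deadlines. Write $[T]=\{0,\dots,T-1\}$, where $T\ge2$.

**Definition 4** (Deadline formula) A *$(k,T)$-formula* is a binary tree whose inner nodes are labeled $\wedge$ or $\vee$ and whose leaves are tests "$\theta_j\in U$". Here $1\le j\le k$, and $U\subseteq[T]$ is stored as a table of $T$ bits. The formula is *satisfiable* if some $\theta\in[T]^k$ makes it true.

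By De Morgan's laws, the negation of a $(k,T)$-formula is a $(k,T)$-formula of the same depth. The next lemma adapts the construction of Barrington (1989).

**Lemma 1** *From a $(k,T)$-formula $\Psi$ of depth $d$, one can compute in time $O(4^dT)$ a timed string $W(\Psi)$ with delays in $[T]$ such that, for all $\theta\in[T]^k$, the DRTA $B_k(\theta)$ accepts $W(\Psi)$ if and only if $\Psi(\theta)=1$.*

*Proof* We compose permutations from left to right. A string *acts as* a permutation $\pi$ of $\{1,\dots,5\}$ if it leads from each $p\in\{1,\dots,5\}$ to $\pi(p)$. For every 5-cycle $\sigma$, we construct a string $W(\Psi,\sigma)$ that acts as $\sigma$ if $\Psi(\theta)=1$ and as the identity otherwise. Then $W(\Psi)=W(\Psi,(1\;2\;3\;4\;5))$ is as required.

*Comparisons.* The symbols $e_1$ and $e_2$ generate all permutations of the six states. So each such permutation $\pi$ is performed by a string $w(\pi)$ of bounded length with delays 0. For distinct states $p$ and $q$, choose $\pi$ with $\pi(p)=1$ and $\pi(q)=0$, and put
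$$\mathrm{move}(p,q)=w(\pi)\,(a_j,t)\,w(\pi^{-1}).$$
If $t>\theta_j$, this string fixes every state. If $t\le\theta_j$, it sends $p$ to $q$ and fixes the other states. Hence, for distinct $p,q\in\{1,\dots,5\}$, the string
$$\mathrm{move}(p,0)\;\mathrm{move}(q,p)\;\mathrm{move}(0,q)$$
acts as $(p\;q)$ if $t\le\theta_j$, and as the identity otherwise. By concatenating at most four such strings, we obtain for every permutation $\pi$ of $\{1,\dots,5\}$ a string $G_{j,t}(\pi)$ of bounded length. It acts as $\pi$ if $t\le\theta_j$, and as the identity otherwise.

*Leaves.* For the test $\theta_j\in U$, let $g(t)=\sigma$ for $t\in U$. For all other $t$, including $t=-1$, let $g(t)$ be the identity. Concatenate the strings $G_{j,t}(g(t-1)^{-1}g(t))$ for $t=0,\dots,T-1$. The product of the factors with $t\le\theta_j$ telescopes to $g(\theta_j)$.

*Inner nodes.* Every 5-cycle $\sigma$ equals $\alpha\beta\alpha^{-1}\beta^{-1}$ for some 5-cycles $\alpha$ and $\beta$ (Barrington 1989). Fix such a pair for each $\sigma$, and put
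$$
\begin{aligned}
W(\Psi_1\wedge\Psi_2,\sigma)&=W(\Psi_1,\alpha)\,W(\Psi_2,\beta)\,W(\Psi_1,\alpha^{-1})\,W(\Psi_2,\beta^{-1}),\\
W(\Psi_1\vee\Psi_2,\sigma)&=W(\neg\Psi_1\wedge\neg\Psi_2,\sigma^{-1})\,w(\sigma),
\end{aligned}\tag{1}
$$
where $\sigma$ is extended to fix state 0. Correctness and the bound $O(4^dT)$ follow by induction on $d$. □

**Lemma 2**

(a) *Fix $k$ and a clause width. A CNF formula with $n$ variables can be turned, in time $Tn^{O(1)}$, into an equisatisfiable $(k,T)$-formula of depth $O(\log n)$, where $T=2^{\lceil n/k\rceil}$.*

(b) *An instance of weighted formula satisfiability of size $n$ can be turned, in polynomial time, into a $(k,n)$-formula of depth $O(\log n)$ that is satisfiable if and only if the instance is positive. The hidden constants do not depend on $k$.*

*Proof* (a) Divide the variables into $k$ groups of at most $\lceil n/k\rceil$, and let the bits of $\theta_j$ be the values of group $j$. Every literal is now a test on one $\theta_j$. There are polynomially many distinct clauses, and we combine them in a balanced tree.

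(b) Let the variables be $x_0,\dots,x_{v-1}$, where we may assume $k\le v\le n$. Every formula can be rebalanced to depth $O(\log n)$ in polynomial time (Spira 1971). Do so, replace $x_i$ by $\bigvee_j(\theta_j=i)$, and push negations to the leaves. Finally, add the conjunct $\theta_k<v$ and, for each $j<k$, the conjunct $\bigvee_i(\theta_j=i\wedge\theta_{j+1}>i)$. These force $\theta$ to list $k$ distinct variables in increasing order. □

**Theorem 1** *Consider the problem of deciding whether a structure has deadlines consistent with a sample.*

(a) *Under SETH, for all $k\ge2$ and $\gamma>0$, the problem for $B_k$ cannot be solved in time $O(N^{k-\gamma})$.*

(b) *For every fixed $h\ge6$, the problem for structures with at most $h$ states is W[SAT]-complete when parameterized by the number of splits.*

*Both lower bounds hold for samples that consist of one positive string.*

*Proof* On delays in $[T]$, a deadline above $T-1$ behaves like $T-1$. By Lemma 1, some $B_k(\theta)$ therefore accepts $W(\Phi)$ if and only if $\Phi$ is satisfiable. For the formula $\Phi$ of Lemma 2(a) we have $N=2^{n/k}n^{O(1)}$. An algorithm as in (a) would thus decide satisfiability in time $2^{(1-\gamma/k)n}n^{O(1)}$, where we may assume $\gamma\le1$. Lemma 2(b) gives the hardness in (b).

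For membership, introduce a variable $Y_{j,c}$ for every split $j$ and candidate $c$. The assignments of weight $k$ that satisfy $\bigwedge_j\bigvee_cY_{j,c}$ correspond to the vectors of candidates. The comparison $t\le\theta_j$ becomes $\bigvee_{c\ge t}Y_{j,c}$.

Whether a given timed symbol leads from $q$ to $q'$ is a function of at most $k$ comparisons, so it has a formula of size $O(k2^kN)$. A string leads from $q$ to $q'$ if and only if, for some $p$, its first half leads from $q$ to $p$ and its second half from $p$ to $q'$. This recursion multiplies the size by at most $(2h)^{\lceil\log N\rceil}$. As $h$ is fixed, consistency with the sample is expressed by a formula of size $f(k)N^{O(1)}$. □

## 4 Hiding a label from large automata

Theorem 1 says nothing about algorithms such as RTI, since a single positive string is consistent with a one-state automaton. We need data that *no* automaton of reasonable size can fit, unless a given $(k,T)$-formula $\Phi$ is satisfiable.

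We first describe the idea. The label is divided into shares, which are stored at the time values in $[T]$. If $\Phi$ is satisfiable, the shares at $k$ suitable time values reveal the label. If it is not, the shares at any $K$ time values reveal nothing, where $K$ is much larger than $k$ (Sects. 4.1 and 4.2). We then overwrite the shares at randomly chosen time values, which makes every parity over more than $K$ time values nearly unbiased (Sect. 4.3). Finally, we present the shares in such a way that an automaton can do little more than compute parities (Sect. 4.4).

### 4.1 Ruling out small sets of time values

A set $X\subseteq[T]$ *covers* a formula if the formula becomes true when each test "$\theta_j\in U$" is replaced by the truth value of $U\cap X\neq\emptyset$. A small set may cover an unsatisfiable formula, because different leaves can use different elements of it. The following hashing argument, due to Marx (2013), prevents this.

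**Lemma 3** *Let $\Phi$ be a $(k,T)$-formula of depth $d$, let $K\ge3$, and put $P=K^2\lceil\log T\rceil$. One can construct a $(k,T)$-formula $\Phi^*$ of depth $d^*\le d+(k+1)\log P+2$ such that*

(a) *$\Phi(\theta)=1$ implies $\Phi^*(\theta)=1$;*

(b) *if $\Phi$ is unsatisfiable, no set of at most $K$ time values covers $\Phi^*$.*

*Proof* For $1\le p\le P$ and $c\in\{0,\dots,p-1\}^k$, obtain $\Phi^{p,c}$ from $\Phi$ by replacing every test $\theta_j\in U$ with $\theta_j\in\{t\in U: t\equiv c_j \pmod p\}$. Let
$$\Phi^*=\bigwedge_{p=1}^{P}\ \bigvee_{c}\ \Phi^{p,c},$$
built with balanced trees. The depth bound is immediate. For (a), take $c_j=\theta_j\bmod p$.

For (b), suppose that $X$ covers $\Phi^*$ and $|X|\le K$. The product of the positive differences between pairs of elements of $X$ is less than $T^{K^2}\le2^P$. We have $\operatorname{lcm}(1,\dots,P)\ge2^P$ for $P\ge7$ (Nair 1982). Hence some $p\le P$ does not divide this product, and the elements of $X$ are distinct modulo $p$.

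Choose $c$ such that $X$ covers $\Phi^{p,c}$. Let $\theta_j$ be the unique element of $X$ congruent to $c_j$, or 0 if there is none. Whenever the set at a leaf of $\Phi^{p,c}$ meets $X$, the corresponding leaf of $\Phi$ is true at $\theta$. Since $\wedge$ and $\vee$ are monotone, $\Phi(\theta)=1$. □

### 4.2 Sharing and decoding a label

We *share* a bit $b$ along $\Phi^*$ by the scheme of Benaloh and Leichter (1988). Each node $v$ receives a bit $s_v$, and the root receives $b$. Both children of an $\vee$-node $v$ receive $s_v$. The children of an $\wedge$-node $v$ receive a uniformly random pair of bits whose sum modulo 2 is $s_v$.

Let $\theta_{j(\ell)}\in U_\ell$ be the test at leaf $\ell$ of $\Phi^*$. A *table* $x$ contains one bit $x_{\ell,t}$ for every leaf $\ell$ and every $t\in U_\ell$. For a node $v$, let $\Phi^*_v$ be the subformula rooted at $v$. We define a $(k,T)$-formula $\mathrm{Dec}_v[x]$ as follows:

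- for a leaf $\ell$, it is the test $\theta_{j(\ell)}\in\{t\in U_\ell:x_{\ell,t}=1\}$;
- for an $\wedge$-node with children $u,u'$, it is $\mathrm{Dec}_u[x]\oplus\mathrm{Dec}_{u'}[x]$, written as a disjunction of two conjunctions;
- for an $\vee$-node with children $u,u'$, it is $(\Phi^*_u\wedge\mathrm{Dec}_u[x])\vee(\neg\Phi^*_u\wedge\mathrm{Dec}_{u'}[x])$.

Let $\mathrm{Dec}[x]$ be the formula of the root. Its depth is at most $2d^*$.

**Lemma 4**

(a) *For all tables $y,z$ and all $\theta\in[T]^k$, we have $\mathrm{Dec}[y\oplus z](\theta)=\mathrm{Dec}[y](\theta)\oplus\mathrm{Dec}[z](\theta)$.*

(b) *If $\Phi^*(\theta)=1$, and $x_{\ell,t}=s_\ell$ for all entries with $t\in\{\theta_1,\dots,\theta_k\}$, then $\mathrm{Dec}[x](\theta)=b$.*

(c) *If $X$ does not cover $\Phi^*$, the joint distribution of the shares $s_\ell$ with $U_\ell\cap X\ne\emptyset$ does not depend on $b$.*

*Proof* (a) Fix $\theta$. A leaf returns a fixed entry of the table or the constant 0. An $\wedge$-node adds the values of its children. An $\vee$-node selects a child independently of the table. All three operations are linear.

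(b) We show by induction that $\Phi^*_v(\theta)=1$ implies $\mathrm{Dec}_v[x](\theta)=s_v$. A true leaf returns $x_{\ell,\theta_{j(\ell)}}=s_\ell$. A true $\wedge$-node has two true children, whose shares sum to $s_v$. A true $\vee$-node selects a true child, whose share is $s_v$.

(c) Call the shares of the leaves below $v$ whose sets meet $X$ the *view* at $v$. We show by induction that if $X$ does not cover $\Phi^*_v$, the distribution of this view does not depend on $s_v$. At an uncovered leaf the view is empty.

At an inner node, the views at the two children are independent once the shares of the children are fixed. An uncovered $\vee$-node has two uncovered children, and the claim follows. An uncovered $\wedge$-node has at least one uncovered child $u$. The view at $u$ has a fixed distribution, whatever the shares of the two children are. The share of the other child is uniform, whatever $s_v$ is. So the joint view does not depend on $s_v$. □

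### 4.3 Generating an example

Let $R$ be the least power of two greater than $2k$, so that $2k<R\le4k$. Fix a Boolean formula $\Gamma(p_1,p_1',\dots,p_R,p_R')$ that is true if and only if more than half of the bits $p_r\oplus p_r'$ equal 1. It uses binary $\wedge$ and $\vee$, has negations only at its inputs, and depends only on $k$.

---

**Algorithm 1** Generating a timed string with a hidden label

**Require:** the formula $\Phi^*$ and a bit $b$

1. Give each $t\in[T]$ an independent uniform *color* $\chi(t)\in\{1,\dots,R\}$.
2. **For** $r=1,\dots,R$, with fresh randomness, **do**
   - Share $b$ along $\Phi^*$, obtaining bits $s^r_\ell$.
   - Form a table $x^r$. If $\chi(t)\ne r$, set $x^r_{\ell,t}=s^r_\ell$. Otherwise let $x^r_{\ell,t}$ be an independent uniform bit.
   - Choose a uniform table $y^r$, and set $z^r=x^r\oplus y^r$.
3. Let $\Psi=\Gamma(\mathrm{Dec}[y^1],\mathrm{Dec}[z^1],\dots,\mathrm{Dec}[y^R],\mathrm{Dec}[z^R])$.
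4. **Return** $W(\Psi)$, padded as in Proposition 2.

---

Write $x=(x^1,\dots,x^R)$, and likewise $y$ and $z$. Let $D$ be the distribution of labeled examples obtained by choosing the label $b$ uniformly and running Algorithm 1. Label 1 means positive.

### 4.4 Properties of the examples

**Proposition 2** *There is a computable function $C$ such that every example has length exactly*
$$L=C(k)\,16^d\,P^{4k+4}\,T \tag{2}$$
*and is generated in time $O(L)$. It is a concatenation of at most $C(k)$ pieces, each of which is a fixed function of $y$ alone or of $z$ alone.*

*Proof* Unfold the recursion (1) through $\Gamma$ only. This writes $W(\Psi)$ as a sequence of strings $W(\Psi',\sigma)$, where $\Psi'$ is some $\mathrm{Dec}[y^r]$, some $\mathrm{Dec}[z^r]$, or the negation of one of these. Some of them are followed by constant strings $w(\sigma')$. The pattern of this sequence depends only on $\Gamma$. A *piece* is one string $W(\Psi',\sigma)$ together with the constant strings that follow it.

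The number of pieces depends only on $k$. By Lemmas 1 and 3, each piece has length at most $f(k)4^{2d^*}T\le 256f(k)16^dP^{4k+4}T$. We pad every piece to this length with the neutral timed symbol $(e_0,0)$. The formula $\Phi^*$, the tables and the formula $\Psi$ can all be written down in time $f(k)16^{d^*}T$. A large enough $C(k)$ gives all claims. □

**Proposition 3** *If $\Phi(\theta)=1$, then $B_k(\theta)$ labels every example of $D$ correctly.*

*Proof* By Lemma 3(a), $\Phi^*(\theta)=1$. By Lemma 4(a), the $r$th vote in $\Gamma$ equals $\mathrm{Dec}[x^r](\theta)$. By Lemma 4(b), this vote is $b$ unless $r$ is one of the colors $\chi(\theta_1),\dots,\chi(\theta_k)$. So at most $k<R/2$ votes differ from $b$, and $\Psi(\theta)=b$. Now apply Lemma 1. □

For the unsatisfiable case we first consider parities. For a bit vector $\omega$ indexed like $x$, put $\psi_\omega(x)=(-1)^{\omega\cdot x}$. We write $\mathbb E_b$ and $\Pr_b$ for expectation and probability given the label $b$.

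**Lemma 5** *If $\Phi$ is unsatisfiable, then $|\mathbb E_1\psi_\omega(x)-\mathbb E_0\psi_\omega(x)|\le2e^{-K/(4k)}$ for every $\omega$.*

*Proof* Let $X_r$ be the set of time values $t$ for which $\omega$ selects some entry $x^r_{\ell,t}$. We distinguish two cases.

*Case 1: $|X_r|\le K$ for all $r$.* By Lemma 3(b), no $X_r$ covers $\Phi^*$. Fix the colors, which are independent of $b$. Each selected entry of $x^r$ is either a fresh random bit or a share $s^r_\ell$ with $U_\ell\cap X_r\ne\emptyset$. By Lemma 4(c), the joint distribution of these entries does not depend on $b$. Given $b$ and the colors, the $R$ tables are independent. Hence the two expectations are equal.

*Case 2: $|X_r|>K$ for some $r$.* If some $t\in X_r$ has color $r$, then $\omega\cdot x$ contains a uniform bit that is independent of its other terms. Given such colors, $\psi_\omega(x)$ has expectation 0. The probability that no $t\in X_r$ has color $r$ is at most $(1-1/R)^K\le e^{-K/(4k)}$. This bounds the absolute value of both expectations. □

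**Proposition 4** *If $\Phi$ is unsatisfiable, then every DRTA with at most $M$ states, and with any number of transitions, has error at least*
$$\tfrac12-M^{C(k)}e^{-K/(4k)}$$
*on $D$.*

*Proof* Let $g$ and $g'$ be 0/1-valued functions of $y$ and of $z$, respectively. Expand them as $g=\sum_\omega\hat g(\omega)\psi_\omega$ and $g'=\sum_\omega\hat g'(\omega)\psi_\omega$. The vector $y$ is uniform and independent of $x$, and $z=x\oplus y$. Therefore
$$\mathbb E_b[g(y)g'(z)]=\sum_\omega\hat g(\omega)\,\hat g'(\omega)\,\mathbb E_b\psi_\omega(x).$$
By the Cauchy–Schwarz inequality and Parseval's identity, $\sum_\omega|\hat g(\omega)\hat g'(\omega)|\le1$. Lemma 5 then gives
$$\bigl|\mathbb E_1[g(y)g'(z)]-\mathbb E_0[g(y)g'(z)]\bigr|\le2e^{-K/(4k)}.\tag{3}$$

Now fix a DRTA, and prescribe its state at the end of every piece. The computation passes through these states if and only if every piece leads from the state prescribed before it (the start state, for the first piece) to the state prescribed after it. By Proposition 2, each of these conditions involves only $y$ or only $z$. So the indicator of their conjunction has the form $g(y)g'(z)$.

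Acceptance is a disjoint union of at most $M^{C(k)}$ such events. By (3),
$$|\Pr\nolimits_1[\text{accept}]-\Pr\nolimits_0[\text{accept}]|\le2M^{C(k)}e^{-K/(4k)}.$$
The error equals $\frac12-\frac12(\Pr_1[\text{accept}]-\Pr_0[\text{accept}])$, and the claim follows. □

## 5 Larger automata do not help

We will always choose $K$ so large that
$$M^{C(k)}e^{-K/(4k)}\le0.001, \tag{4}$$
where $M$ bounds the number of states of the hypotheses under consideration.

### 5.1 The exponent of learning

**Lemma 6** *Suppose that a weak learner for $B_k$ runs in time $Z\ge L$ on strings of the length $L$ given by* (2). *Put $M=Z$ if it returns DRTAs, and $M=2^\mu(Z+2)$ if it returns streaming hypotheses with $\mu$ bits. If* (4) *holds, then satisfiability of $\Phi$ can be decided with bounded error in time $O(Z\log Z)$.*

*Proof* Run the learner for $Z$ steps on examples from $D$. It pays $L$ steps per example, so generating the examples takes time $O(Z)$. If it does not return a well-formed hypothesis, answer "unsatisfiable".

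A returned DRTA has at most $Z$ states. After sorting its transitions, we can run it on an example in time $O(L\log Z)$. A streaming hypothesis is run with its memory cut to $\mu$ bits between symbols, and with a counter that rejects after $Z$ steps. On delays in $[T]$, it then behaves as a DRTA with at most $2^\mu(Z+2)$ states.

With a constant number of fresh examples, estimate the error of the hypothesis to within $0.003$ with probability $0.99$. Answer "satisfiable" if and only if the estimate is at most $0.495$.

If $\Phi$ is satisfiable, the examples are labeled by some $B_k(\theta)$, by Proposition 3. The error is then at most $0.49$ with probability $3/4$, so the answer is right with probability more than $2/3$. If $\Phi$ is unsatisfiable, the error is at least $0.499$ by Proposition 4, so the answer is right with probability at least $0.99$. □

**Theorem 2** *Assume SETH. For all $k\ge2$ and $\gamma>0$, no weak learner for $B_k$ runs in time $O(L^{k-\gamma})$, whatever DRTA it returns. Moreover, there is an $\eta=\eta(k,\gamma)>0$ such that the same holds for streaming hypotheses with $L^\eta$ bits.*

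*Proof* We may assume that $\gamma$ is rational and at most 1. Put $\rho=\gamma/(16k(k+1))$ and $\eta=\rho/4$. Given a CNF formula of fixed clause width with $n$ variables, take $\Phi$ and $T=2^{\lceil n/k\rceil}$ from Lemma 2(a). Let $K=\lceil T^\rho\rceil+2$. By (2),
$$L\le T^{1+(8k+8)\rho}\,n^{O(1)}=T^{1+\gamma/(2k)}\,n^{O(1)},$$
which is at most $T^2$ for large $n$. A learner as in the theorem runs in time
$$Z=O(L^{k-\gamma})\le T^{k-\gamma/2}\,n^{O(1)}.$$
For both kinds of hypotheses, $\log M\le L^\eta+O(\log T)=O(T^{\rho/2})=o(K)$. Hence (4) holds for large $n$. By Lemma 6, satisfiability can be decided in time $2^{(1-\gamma/(2k))n}n^{O(1)}$. The constant $\gamma/(2k)$ does not depend on the clause width, so this contradicts SETH. □

Together with Proposition 1, this shows that under SETH the optimal exponent is exactly $k$.

### 5.2 Six states or almost all of them

A sample of size $N$ always has a consistent prefix tree with at most $N+2$ states. We now show that it is hard to do much better, and determine exactly which assumption this takes.

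**Theorem 3** *Fix $h\ge6$ and $0<\gamma<1$. The following statements are equivalent.*

1. *W[SAT] is tractable.*
2. *DRTAs with at most $h$ states and $m$ transitions have a PAC learner that returns such a DRTA and runs in time $f(m)\,\mathrm{poly}(L,1/\varepsilon,1/\delta)$.*
3. *There is a weak learner for $B_k$, given $k$, that returns DRTAs of any size and runs in time $f(k)L^{O(1)}$.*
4. *Given $k$ and a sample, a bounded-error algorithm can distinguish the following two cases in time $f(k)N^{O(1)}$:*
   - *some $B_k(\theta)$ is consistent with the sample;*
   - *every consistent DRTA has more than $\max(6,N^{1-\gamma})$ states.*

*Proof* (1 ⇒ 2) A complete DRTA with $m$ transitions has at most $m$ symbols and $m$ splits. So there are at most $f(m)$ possible structures. As in Proposition 1, the class has VC dimension at most $f(m)\log(2L)$, and it suffices to find a consistent member on a sample of size $f(m)\,\mathrm{poly}(L,1/\varepsilon,1/\delta)$.

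For each structure, we test the formula from the proof of Theorem 1(b). If it has a solution, we find the deadlines one at a time, by adding a conjunct $Y_{j,c}$ and testing again. Repeating each test makes the total failure probability small enough.

(2 ⇒ 3) Take $m=7k+18$.

(1 ⇒ 4) By Theorem 1(b), we can decide whether the first case holds.

For the two remaining implications, take an instance of weighted formula satisfiability of size $n$. Let $\Phi$ be the $(k,n)$-formula of Lemma 2(b), and put $K=\lceil\log n\rceil^2+2$. Since $(\log n)^{O(k)}\le f(k)\,n$, equation (2) gives $L\le f(k)n^{O(1)}$. For any bound $M\le f(k)L^{O(1)}$ we have
$$C(k)\ln M\le f(k)\log n,\qquad\text{whereas}\qquad \frac{K}{4k}\ge\frac{\log^2n}{4k}.$$
So (4) holds once $n$ exceeds a computable function of $k$. Smaller instances are solved by exhaustive search.

(3 ⇒ 1) Apply Lemma 6 with $M=Z=f(k)L^{O(1)}$.

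(4 ⇒ 1) Put $r=\lceil3/\gamma\rceil$ and $M=L^r$. Draw a sample of $L^{r+2}$ examples from $D$. If a string occurs with both labels, then $\Phi$ is unsatisfiable by Proposition 3. Otherwise, pass the sample to the assumed algorithm. Its size is $N\le L^{r+3}$, so $M\ge\max(6,N^{1-\gamma})$.

If $\Phi$ is satisfiable, the first case holds by Proposition 3. Suppose it is not. There are $(k+3)T\le L$ timed symbols with delays in $[T]$. On these symbols, the number of languages accepted by DRTAs with at most $M$ states is at most
$$2^M M^{ML}=2^{L^r(1+rL\log L)}\le2^{L^{r+2}/4}$$
for large $n$. By Proposition 4, each of them agrees with the whole sample with probability at most $0.501^{L^{r+2}}$. Since $2^{1/4}\cdot0.501<0.6$, the second case holds with probability at least $1-0.6^{L^{r+2}}$. □

**Corollary 1** *Assume SETH, and let $0<\gamma<1$. Let $\mathcal A$ be an algorithm that returns a DRTA consistent with its input sample, in time polynomial in $N$ and the largest delay. Then there is a constant $k$ such that $\mathcal A$ returns more than $N^{1-\gamma}$ states on infinitely many samples that are consistent with some $B_k(\theta)$.*

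*Proof* Let $\mathcal A$ run in time $O(N^c)$, with $c\ge1$, on samples whose delays are below $N$. Put $r=\lceil3/\gamma\rceil$ and $k=\lceil2c(r+3)\rceil$. Suppose that for this $k$ there are only finitely many such samples.

Given a CNF formula of fixed clause width, take $\Phi$ from Lemma 2(a) and $K=n^2+2$. Then $L=2^{n/k}n^{O(1)}$, and (4) holds for $M=L^r$ and large $n$. Draw a sample as in the proof of (4 ⇒ 1), and run $\mathcal A$ unless the labels are contradictory. If $\Phi$ is satisfiable and $n$ is large, $\mathcal A$ returns at most $N^{1-\gamma}$ states. If $\Phi$ is unsatisfiable, it returns more with high probability. This decides satisfiability in time $O(L^{c(r+3)})\le2^{n/2}n^{O(1)}$, contradicting SETH. □

The corollary applies to RTI with any evidence value computable in polynomial time, with or without the search procedure of Verwer et al. (2012). It also applies to sampling with unit ticks followed by a polynomial-time DFA algorithm, because a DFA for the sampled strings yields a DRTA with the same states.

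The hardness in Theorem 3 needs only one event symbol. Number the symbols $0,\dots,k+2$, and encode symbol $i$ with delay $t\in[T]$ as the delay $iT+t$. Then $B_k(\theta)$ becomes a six-state DRTA over one symbol with at most $7k+18$ transitions. Conversely, a DRTA for the encoded strings gives one with the same states for the original strings.

## 6 Related work

The closest result is Theorem 1 of Verwer et al. (2012), which shows that finding guards for a given five-state structure is NP-complete. Its reduction uses only the delays 0 and 1, and needs new transitions for every Boolean variable. It thus concerns targets of growing size, and it does not constrain a learner that changes the structure.

Later theoretical work on this model has mostly given positive results in other settings. An et al. (2021) learn real-time automata from queries. Fisman et al. (2022) and Habermehl and Loulergue (2026) identify symbolic automata over ordered alphabets from characteristic samples. DRTAs over one symbol are symbolic automata with interval guards, so the hardness in Theorem 3 applies to these as well. There is no conflict with identification in the limit, since a random sample need not contain a characteristic one.

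For DFAs, Gold (1978) proved NP-completeness, and Pitt and Warmuth (1993) ruled out approximation within any polynomial of the optimum. Chalermsook et al. (2014) showed that it is NP-hard to tell $N^\gamma$ states from $N^{1-\gamma}$ states, and that DFAs are not PAC learnable by DFAs unless NP = RP. These bounds carry over to DRTAs, but their targets must grow, because all DFAs with $m$ transitions can be tried in time $f(m)N$. Theorem 3 replaces $N^\gamma$ by six states and $7k+18$ transitions. Its assumption is stronger than NP ≠ RP, but the theorem shows that this assumption is necessary. Hardness for arbitrary hypotheses is known for growing DFAs under cryptographic or average-case assumptions (Kearns and Valiant 1994; Daniely et al. 2014).

Parameterized PAC learning was developed by Arvind et al. (2009) and Brand et al. (2023). The latter prove a general equivalence between proper learning and consistency checking, which underlies (1 ⇒ 2). It does not cover hypotheses larger than the target.

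Our construction combines several known ideas. Lemma 1 rests on Barrington (1989), and grouping variables as in Lemma 2(a) is standard (Pătraşcu and Williams 2010). Lemma 3 is the gap construction of Marx (2013) with an explicit hash family. Similar hashing makes conditional disclosure of secrets robust (Applebaum et al. 2020). Hirahara (2022) used secret sharing to derive hardness of learning from a gap for monotone formulas.

Algorithm 1 can be read as witness encryption (Garg et al. 2013) that is secure only against automata. Barta et al. (2020) use noise in that setting to defeat linear functions of large support. Proposition 4 is the discrepancy method of communication complexity (Kushilevitz and Nisan 1997). What we add is a combination that a six-state automaton decodes without error, using one deadline per variable and strings of length close to $T$. These properties give the exact exponent.

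## 7 Discussion

We have shown a precise sense in which DRTAs are harder to identify than DFAs. For a target of fixed size, states and symbols affect only the constant factor in the running time. Under SETH, each split raises its exponent by one, and neither knowing the structure nor being free to abandon it changes this. The base of the power is the length of the strings, however many time values there are. This agrees with the experiments of Verwer et al. (2012), in which additional splits were harmful and additional time values hardly affected RTI.

Our lower bounds concern worst-case distributions on long strings. They leave room for heuristics to work well on short strings, and on data in which every deadline has a visible effect of its own. In our examples, the label becomes visible only when all $k$ deadlines jointly satisfy a formula.

The proof also needs the hypothesis to be deterministic and to read its input once with little memory. It does not cover nondeterministic real-time automata or arbitrary programs. For arbitrary programs, there are known obstacles to proofs from worst-case assumptions (Applebaum et al. 2008).

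Three smaller questions remain open. The reduction for the gap in Theorem 3 is randomized, and we do not know a deterministic one. Membership in W[SAT] is shown only for a bounded number of states. Finally, we use five states for Barrington's construction and one for reading a deadline. It would be interesting to know the price of a split in structures with fewer states.
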